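\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\Qhat}{\widehat{Q}}
\newcommand{\What}{\widehat{W}}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\VDR}{\widehat{V}^{\mathrm{DR}}}
\newcommand{\VP}{\widehat{V}^{\mathrm{P}}}
\newcommand{\Est}{\texttt{DRPooled}}

\title{The Efficiency Bound of Doubly-Robust Off-Policy Evaluation\\ for Any Number of States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smallest asymptotic variance of off-policy evaluation (OPE) in a finite-horizon Markov decision process whose logging policy follows a parametric model and whose state space may have any size relative to the sample.
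Two different efficiency bounds are known for this problem, one that uses the Markov property and one that does not.
Under bounded transition densities, we show that they are the endpoints of a single bound.
It is given by a forward recursion in which a state with $\lambda$ expected visits multiplies the conditional variance of the importance weight by $(1-e^{-\lambda})/\lambda$.
This bound is the exact local minimax risk over all estimators.
A doubly-robust estimator that pools weights within states attains it with an estimated logging policy and a correct value function model.
We also obtain the exact exponential rate at which the minimax variance grows with the horizon.
\end{abstract}

\section{Introduction}

Many decision rules must be assessed before they can be deployed. Off-policy evaluation (OPE) estimates the value of a \textit{target} policy from trajectories collected under another, \textit{logging}, policy. When the logging policy is unknown, it is common to fit one model for it and another for the value function, and to combine them in a doubly-robust (DR) estimator \citep{dudik,jiang}.

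How accurate can such an estimator be? \citet{lee} propose the estimator \texttt{DRUnknown} and call it optimal when both models are correct, since its variance equals a semiparametric bound. That bound belongs to non-Markov processes and is typically exponential in the horizon. The bound for Markov decision processes (MDPs) is typically polynomial \citep{kallus}. However, the estimators known to reach it need many visits to each state, or enough structure to learn a marginal density ratio. A correct logging model supplies neither. This leaves open which bound applies to an estimator that must work whenever the logging model is correct.

In this paper, we show that in general neither does, and we compute the bound that does. The benefit of the Markov property at a state is determined by the expected number of visits to that state in the dataset.

We make the following contributions:
\begin{itemize}
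\item We give an explicit variance $\sigma_n^2$ and prove that it is the local minimax risk of OPE, with constant one and without restriction on the estimator (Theorem \ref{thm:main}). One formula covers fixed finite state spaces, state spaces growing at any speed, continuous state spaces, and mixtures of frequent and rare states.
\item We show that a DR estimator with pooled weights attains $\sigma_n^2$ when the logging policy is estimated (Theorem \ref{thm:clt}). At every sample size, its mean squared error is at most that of the standard DR estimator with the same fitted models.
\item We determine when the standard DR estimator, and hence \texttt{DRUnknown}, is optimal. Apart from degenerate cases, this happens exactly when repeated states are asymptotically negligible (Corollary \ref{cor:dr}).
\item With at least $\lambda$ expected visits per state and a per-step divergence $\chi^2$ between the policies, the minimax variance grows with the horizon at the exponential rate $\max\{0,\log[(1+\chi^2)(1-e^{-\lambda})/\lambda]\}$ (Corollary \ref{cor:horizon}).
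\end{itemize}

\section{Problem Setup}

\subsection{Markov Decision Processes}
An \textit{environment} $M$ consists of a standard Borel state space, a finite action space, an initial law $d_0$, and kernels $P_t(dr,dx'|x,a)$ for $0\le t<T$. The kernel $P_t$ is the joint law of the reward $r_t$ and the next state $x_{t+1}$ given $(x_t,a_t)$. The last state $x_T$ is a fixed terminal symbol. Kernels may depend on $t$, so a discount factor can be absorbed into the rewards. Policies are Markov and may also depend on $t$.

We write $\E_\pi$ and $\E_\mu$ for expectations under the target policy $\pi$ and the logging policy $\mu$. Let $R=\sum_t r_t$. The policy value is $V^\pi=V^\pi(M)=\E_\pi R$. The value functions of $\pi$ from time $t$ are $Q^t(x,a)$ and $V^t(x)$, with $V^T=0$. The temporal-difference error
$$\delta_t=r_t+V^{t+1}(x_{t+1})-Q^t(x_t,a_t)$$
has mean zero given $(x_t,a_t)$.

\subsection{Off-Policy Evaluation Problem}
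We observe $n$ independent trajectories generated by $\mu$, and index them by a superscript $i$. Let $d_t$ be the law of $x_t$ under $\mu$. Put $\rho_t=\pi(a_t|x_t)/\mu(a_t|x_t)$, with $0/0=0$, and $\rho_{0:t}=\prod_{s\le t}\rho_s$. Define
$$w_t(x)=\E_\mu[\rho_{0:t-1}\mid x_t=x],\qquad \lambda_t(x)=n\,d_t(\{x\}).$$
Thus $w_t$ is the marginal density ratio of the states, with $w_0=1$, and $\lambda_t(x)$ is the expected number of visits to $x$ at time $t$. We abbreviate $w_t(x_t)$ to $w_t$, and likewise for other functions of the state.

\begin{assumption}[Bounded Rewards and Ratios]\label{a:ratio}
$|r_t|\le1$ and $\pi(a|x)\le B\mu(a|x)$.
\end{assumption}
\begin{assumption}[Bounded Transition Density]\label{a:density}
For all $t,x,a$, the law of $x_{t+1}$ under $P_t(\cdot|x,a)$ is at most $B\,d_{t+1}$.
\end{assumption}

Assumption \ref{a:density} is a concentrability condition of the kind used by \citet{xiejiang}. It holds in any fixed finite MDP whose states all have positive probability. It also holds when the transition densities are bounded above and below with respect to a reference measure.

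Both assumptions are in force throughout. The numbers $B$ and $T$ are fixed, while \textit{the spaces, the environment and both policies may change with $n$}. Unless stated otherwise, the constants in $C$ and $O(\cdot)$ depend only on $B$ and $T$.

A DR estimator is meant to remain valid when the environment leaves the value function model, as long as the logging model is correct. We therefore judge estimators over a small neighborhood of $M$, keeping the policies fixed. Let $\mathcal N_\eta(M)$ contain the environments whose initial law and kernels have densities in $[1-\eta,1+\eta]$ with respect to those of $M$. The \textit{local minimax risk} is
$$\mathcal R_n(\eta)=\inf_{\Vhat}\ \sup_{M'\in\mathcal N_\eta(M)}\ n\,\E_{M',\mu}\bigl[(\Vhat-V^\pi(M'))^2\bigr].$$
The infimum runs over all estimators, including biased ones and those that know $M$ and $\mu$.

\section{Previous Methods and Bounds for Off-Policy Evaluation}

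DR estimators for OPE were developed by \citet{dudik} and \citet{jiang}. \citet{farajtabar} fit the value function by minimizing the variance of the estimator. Following \citet{cao}, \citet{lee} account in this minimization for the estimation of the logging policy.

Some restriction on the logging policy is necessary in large state spaces. Without one, root-$n$ estimation already fails for $T=1$ when the number of states is proportional to $n$ \citep{zeng}.

\subsection{Standard Efficiency Bounds}
\citet{jiang} for finite spaces, and \citet{kallus} in general, obtain the non-Markov and Markov bounds
$$\sigma^2_{\mathrm{NM}}=\Var V^0(x_0)+\sum_{t}\E_\mu[\rho_{0:t}^2\delta_t^2],\qquad
\sigma^2_{\mathrm{M}}=\Var V^0(x_0)+\sum_{t}\E_\mu[w_t^2\rho_t^2\delta_t^2].$$
\citet{kallus} attain $\sigma^2_{\mathrm M}$ when the marginal ratios and value functions can be estimated quickly enough. In finite state spaces, \citet{xie} estimate $w_t$ recursively, and \citet{yin} attain $\sigma_{\mathrm M}^2$ with a variant of this method. The last two analyses require at least of order $\log n$ expected visits to every state.

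\citet{robins} argue that pointwise efficiency can mislead when covariates are rich, and that estimators should be judged uniformly over the outcome law. We adopt this view; see \citet{wang} for a related argument in contextual bandits. To our knowledge, the exact risk with a bounded number of visits per state has not been determined.

\subsection{Doubly-Robust Evaluation with an Estimated Logging Policy}
Given fitted models $\hat\mu$ and $\Qhat$, let $\hat\rho_t=\pi(a_t|x_t)/\hat\mu(a_t|x_t)$ and $\Vhat^t(x)=\sum_a\pi(a|x)\Qhat^t(x,a)$. The standard estimator is
\begin{equation}\label{eq:DR}
\VDR(\hat\mu,\Qhat)=\frac1n\sum_{i=1}^n\sum_{t=0}^{T-1}\hat\rho^i_{0:t-1}\Bigl[\hat\rho_t^i\bigl(r_t^i-\Qhat^t(x_t^i,a_t^i)\bigr)+\Vhat^t(x_t^i)\Bigr].
\end{equation}
\texttt{DRUnknown} has this form. When both fitted models converge to the truth at suitable rates, the asymptotic variance of \eqref{eq:DR} is $\sigma^2_{\mathrm{NM}}$.

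\section{The Method: \Est{}}

\subsection{Construction}
At each step, we average the accumulated weights of the trajectories that occupy the same state. Set $\What_0^i=1$ and
\begin{equation}\label{eq:W}
\What_{t+1}^i=\text{the average of }\What_t^l\hat\rho_t^l\text{ over all $l$ with }x_{t+1}^l=x_{t+1}^i .
\end{equation}
The estimator \Est{}, written $\VP(\hat\mu,\Qhat)$, is \eqref{eq:DR} with $\What_t^i$ in place of $\hat\rho^i_{0:t-1}$. We write $W_t^i$ for the weights when $\hat\mu=\mu$.

The weights \eqref{eq:W} are those of \citet{xie}, who also suggest using them in DR estimators. Our contribution is their exact asymptotic variance at any visit frequency, and the proof that this variance cannot be improved.

Let $\mathcal S$ be the $\sigma$-field generated by the $T$ unordered collections $\{(x_t^i,a_t^i,r_t^i,x_{t+1}^i)\}_{i\le n}$. The maximum likelihood estimator of a logging model is $\mathcal S$-measurable, as is fitted Q-evaluation. The next observation is an off-policy form of a Rao--Blackwell argument of \citet{grunewalder}.

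\begin{proposition}[Finite-Sample Dominance]\label{prop:RB}
If $\hat\mu$ and $\Qhat$ are $\mathcal S$-measurable, then
$$\VP(\hat\mu,\Qhat)=\E[\VDR(\hat\mu,\Qhat)\mid\mathcal S].$$
In particular, the mean squared error of $\VP$ is at most that of $\VDR$, whether or not the models are correct.
\end{proposition}

Thus $\VP$ is consistent in mean square whenever $\VDR$ is, and it inherits double robustness.

\subsection{Variance of \Est{}}
Let $g(\lambda)=(1-e^{-\lambda})/\lambda$, with $g(0)=1$. The innovation $u_{t+1}=w_t\rho_t-w_{t+1}$ has mean zero given $x_{t+1}$. Define $v_0=0$ and
\begin{align}
v_{t+1}(x)&=g(\lambda_{t+1}(x))\ \E_\mu\bigl[u_{t+1}^2+\rho_t^2v_t\mid x_{t+1}=x\bigr],\label{eq:v}\\
\sigma_n^2&=\Var V^0(x_0)+\sum_{t=0}^{T-1}\E_\mu\bigl[(w_t^2+v_t)\,\rho_t^2\delta_t^2\bigr].\label{eq:sigma}
\end{align}

\begin{proposition}[Moments of the Pooled Weights]\label{prop:moments}
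For every $t<T$ and every measurable $f$ with $|f|\le1$,
$$\E\,\frac1n\sum_iW_t^if(x_t^i)=\E_\mu[w_tf],\qquad
\E\,\frac1n\sum_i(W_t^i-w_t^i)^2f(x_t^i)=\E_\mu[v_tf]+O(n^{-1/2}),$$
and both averages have variance $O(1/n)$. The estimator $\VP(\mu,Q)$ is unbiased, and $n\Var\,\VP(\mu,Q)=\sigma_n^2+O(n^{-1/2})$.
\end{proposition}

\subsubsection{Intuition for the Recursion}
A trajectory at a state with $\lambda$ expected visits meets roughly $N\sim\mathrm{Poisson}(\lambda)$ others. Averaging divides the conditional variance of its weight by $1+N$, and $\E[1/(1+N)]=g(\lambda)$.

Replacing $g$ by $0$ in \eqref{eq:v} gives $\sigma^2_{\mathrm M}$. Replacing it by $1$ turns $v_t$ into $\bar v_t=\Var_\mu(\rho_{0:t-1}\mid x_t)$ and gives $\sigma^2_{\mathrm{NM}}$.

\section{Theoretical Properties}

We first show that fitting parametric models $\hat\mu(\cdot;\phi)$ and $\Qhat(\cdot;\beta)$ has no first-order cost.

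\begin{assumption}[Models]\label{a:models}
The dimensions of $\phi$ and $\beta$ are fixed. There are $\phi_n$ and $\beta_n$ with $\hat\mu(\cdot;\phi_n)=\mu$ and $\sup|\Qhat(\cdot;\beta_n)-Q|\to0$. Within distance $1/B$ of these values, $\pi/\hat\mu$ and $\Qhat$ are $B$-Lipschitz in their parameters, uniformly in $(t,x,a)$. The estimates are $\mathcal S$-measurable, with $\hat\phi-\phi_n=O_p(n^{-1/2})$ and $\hat\beta-\beta_n=o_p(1)$.
\end{assumption}

Let $\hat\delta_t$ be $\delta_t$ computed from $\Qhat$. Let $\hat\sigma^2$ be the sample variance of $\Vhat^0(x_0^i)$ plus $n^{-1}\sum_{i,t}(\What_t^i\hat\rho_t^i\hat\delta_t^i)^2$.

\begin{thm}[Asymptotic Distribution]\label{thm:clt}
Under Assumptions \ref{a:ratio}--\ref{a:models}, if $\liminf\sigma_n>0$, then
$$\sqrt n\,\bigl(\VP(\hat\mu,\Qhat)-V^\pi\bigr)/\sigma_n\xrightarrow{d}N(0,1),\qquad \hat\sigma^2-\sigma_n^2\xrightarrow{p}0 .$$
\end{thm}

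The usual Wald interval is therefore asymptotically valid. Our main result states that $\sigma_n^2$ is the best possible variance.

\begin{thm}[Efficiency Bound]\label{thm:main}
Consider any sequence of environments and policies satisfying Assumptions \ref{a:ratio} and \ref{a:density}. If $\eta_n\to0$ and $\eta_n\log\log n\to\infty$, then
$$\mathcal R_n(\eta_n)-\sigma_n^2\longrightarrow0 .$$
Also, $\lim_{\eta\downarrow0}\limsup_{n}|\mathcal R_n(\eta)-\sigma_n^2|=0$.
\end{thm}

The lower bound allows $\mu$ to be known, whereas Theorem \ref{thm:clt} estimates it. For a fixed finite MDP, we recover $\sigma^2_{\mathrm M}$. For atomless state distributions, the risk is $\sigma_{\mathrm{NM}}^2$, although every environment in the neighborhood is Markov. This is consistent with \citet{kallus}, whose rate conditions need not hold throughout the neighborhood.

Ordinary parametric submodels yield only $\sigma^2_{\mathrm M}$, so the proof uses a mixture of MDPs. We attach hidden signs to each rarely visited state, and let them carry a faint trace of the earlier importance ratios. We also perturb the rate at which the state is visited. This rate is correlated with the signs so that, after $N$ visits, the trace is passed on with strength exactly proportional to $1/N$. The likelihood of the mixture is then approximated by the partition function of a weakly coupled spin system on the observed transitions. We prove that the mixture is locally asymptotically normal, and that its score is, to first order, the centered pooled estimator.

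Several ingredients have precedents. Hiding dependence in a rich variable appears in \citet{robins} and \citet{shah}, and hidden state labels appear in \citet{foster}. Matching Poisson moments is standard in functional estimation \citep{wu,zeng}. Our treatment of the partition function follows the inductive approach to zero-free regions; see \citet{scott} and \citet{barvinok}.

\begin{cor}[Comparison to the Standard DR Estimator]\label{cor:dr}
We have
$$\sum_{t=1}^{T-1}\E_\mu\bigl[(1-g(\lambda_t))\,\bar v_t\rho_t^2\delta_t^2\bigr]\le\sigma^2_{\mathrm{NM}}-\sigma_n^2\le C\sum_{t=1}^{T-1}\E_\mu[1-g(\lambda_t)].$$
Hence $\sigma_{\mathrm{NM}}^2$ is asymptotically optimal if $\lambda_t(x_t)\to0$ in probability for $1\le t<T$. This condition is also necessary if $\bar v_t\,\E_\mu[\rho_t^2\delta_t^2|x_t]$ is bounded away from zero for these $t$.
\end{cor}

The theorem also has a global consequence. Fix policies that depend on neither the state nor the time, and let $\chi^2=\sum_a\pi(a)^2/\mu(a)-1$. Fix $\lambda>0$ and $B\ge2$ with $\pi\le B\mu$. Let $\mathcal C_n$ contain all environments on the state space $\mathbb N$ that satisfy Assumptions \ref{a:ratio} and \ref{a:density} and have $\lambda_t(x)\ge\lambda$ whenever $d_t(\{x\})>0$. Put
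$$\mathcal R(\lambda,T)=\limsup_{n\to\infty}\ \inf_{\Vhat}\sup_{M\in\mathcal C_n}n\,\E_{M,\mu}\bigl[(\Vhat-V^\pi(M))^2\bigr].$$

\begin{cor}[Exact Exponent of the Curse of Horizon]\label{cor:horizon}
Let $q=(1+\chi^2)g(\lambda)$. For a constant $C_B$ depending only on $B$,
$$\max(1,q)^{T-1}\le\mathcal R(\lambda,T)\le C_B\,T^4\max(1,q)^{T}.$$
Thus the minimax variance is polynomially bounded in $T$ if and only if $\lambda/(1-e^{-\lambda})\ge1+\chi^2$.
\end{cor}

\section{A Worked Example}\label{sec:example}
Keep the policies of Corollary \ref{cor:horizon}. Let each $x_t$, $t<T$, be uniform on $\lfloor n/\lambda\rfloor$ states, independently of the past. Let the last reward be an independent uniform sign, and let all other rewards be zero. Then $w_t=1$, and in the limit \eqref{eq:v} becomes $1+v_{t+1}=1-g(\lambda)+q(1+v_t)$. Therefore
\begin{equation}\label{eq:example}
\sigma_n^2\longrightarrow(1+\chi^2)\Bigl[q^{T-1}+(1-g(\lambda))\sum_{k=0}^{T-2}q^k\Bigr].
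\end{equation}

Table \ref{tab} evaluates this formula for a deterministic target and uniform logging over two actions, so that $\chi^2=1$. The critical value of $\lambda$ is about $1.594$. At $\lambda=2$ the bound stays below $e^2+1$ for every horizon, while the standard DR estimator has variance $2^T$. For small $\chi^2$ the critical value is about $2\chi^2$, so the variance can be polynomial even when most states are never seen.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccc}
 & $\lambda\to0$ ($\sigma^2_{\mathrm{NM}}$) & $\lambda=1$ & $\lambda=2$ & $\lambda\to\infty$ ($\sigma^2_{\mathrm M}$)\\\hline
$T=10$ & $1024$ & $36.7$ & $6.66$ & $2$\\
$T=20$ & $1048576$ & $409$ & $7.99$ & $2$
\end{tabular}
\caption{The efficiency bound \eqref{eq:example} for $\chi^2=1$.}\label{tab}
\end{table}

\section{Conclusion}
With a correct logging model and bounded transition densities, the efficiency bound of OPE is given by \eqref{eq:v} and \eqref{eq:sigma} for a state space of any size. Without further structure, the Markov property helps only where trajectories meet. Averaging their weights at those states captures its entire first-order benefit.

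\begin{thebibliography}{99}
\bibitem[Barvinok(2016)]{barvinok} A. Barvinok. \textit{Combinatorics and Complexity of Partition Functions}. Springer, 2016.
\bibitem[Cao et al.(2009)]{cao} W. Cao, A. Tsiatis and M. Davidian. Improving efficiency and robustness of the doubly robust estimator for a population mean with incomplete data. \textit{Biometrika}, 2009.
\bibitem[Dud\'ik et al.(2011)]{dudik} M. Dud\'ik, J. Langford and L. Li. Doubly robust policy evaluation and learning. \textit{ICML}, 2011.
\bibitem[Farajtabar et al.(2018)]{farajtabar} M. Farajtabar, Y. Chow and M. Ghavamzadeh. More robust doubly robust off-policy evaluation. \textit{ICML}, 2018.
\bibitem[Foster et al.(2022)]{foster} D. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. \textit{COLT}, 2022.
\bibitem[Gr\"unew\"alder and Obermayer(2011)]{grunewalder} S. Gr\"unew\"alder and K. Obermayer. The optimal unbiased value estimator and its relation to LSTD, TD and MC. \textit{Machine Learning}, 2011.
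\bibitem[Hall and Heyde(1980)]{hall} P. Hall and C. Heyde. \textit{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem[Jiang and Li(2016)]{jiang} N. Jiang and L. Li. Doubly robust off-policy value evaluation for reinforcement learning. \textit{ICML}, 2016.
\bibitem[Kallus and Uehara(2020)]{kallus} N. Kallus and M. Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. \textit{JMLR}, 2020.
\bibitem[Lee and Paik(2024)]{lee} K. Lee and M. C. Paik. Doubly-robust off-policy evaluation with estimated logging policy. arXiv:2404.01830, 2024.
\bibitem[Robins and Ritov(1997)]{robins} J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \textit{Statistics in Medicine}, 1997.
\bibitem[Scott and Sokal(2005)]{scott} A. Scott and A. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \textit{Journal of Statistical Physics}, 2005.
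\bibitem[Shah and Peters(2020)]{shah} R. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. \textit{Annals of Statistics}, 2020.
\bibitem[van der Vaart and Wellner(1996)]{vdv} A. van der Vaart and J. Wellner. \textit{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Wang et al.(2017)]{wang} Y.-X. Wang, A. Agarwal and M. Dud\'ik. Optimal and adaptive off-policy evaluation in contextual bandits. \textit{ICML}, 2017.
\bibitem[Wu and Yang(2016)]{wu} Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \textit{IEEE Transactions on Information Theory}, 2016.
\bibitem[Xie and Jiang(2021)]{xiejiang} T. Xie and N. Jiang. Batch value-function approximation with only realizability. \textit{ICML}, 2021.
\bibitem[Xie et al.(2019)]{xie} T. Xie, Y. Ma and Y.-X. Wang. Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. \textit{NeurIPS}, 2019.
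\bibitem[Yin and Wang(2020)]{yin} M. Yin and Y.-X. Wang. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. \textit{AISTATS}, 2020.
\bibitem[Zeng et al.(2024)]{zeng} Z. Zeng, S. Balakrishnan, Y. Han and E. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
\end{thebibliography}

\appendix
\section{Missing Proofs}

We use two standard facts repeatedly.
\begin{itemize}
\item \textit{Bounded differences.} If a function $\Psi$ of independent variables changes by at most $a_k$ when the $k$th variable changes, then $\Var\Psi\le\sum a_k^2$ and $\E e^{s(\Psi-\E\Psi)}\le\exp(s^2\sum a_k^2/8)$.
\item \textit{Martingale central limit theorem} \citep[Chapter 3]{hall}. Suppose a martingale has uniformly bounded increments, and its predictable variation divided by $n$ tends in probability to a constant $\sigma^2$. Then its final value divided by $\sqrt n$ tends in law to $N(0,\sigma^2)$.
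\end{itemize}

\subsection{Proof of Proposition \ref{prop:RB}}
Up to the order of the trajectories, the data consist of the transitions together with, for each time and state, a matching between the transitions entering and leaving that state. Redraw all these matchings uniformly and independently. This preserves $\mathcal S$. It also preserves the law of the data, because the futures of trajectories sharing a state are conditionally i.i.d.

After redrawing, the predecessor of a transition is uniform among those entering its starting state, independently of the earlier matchings. By induction, the average of the cumulative ratio preceding that transition is its weight \eqref{eq:W}. So averaging $\VDR$ over the matchings gives $\VP$. Since $\VP$ is $\mathcal S$-measurable, it equals $\E[\VDR|\mathcal S]$. Jensen's inequality gives the comparison. \qed

\subsection{Proof of Proposition \ref{prop:moments}}\label{app:moments}
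We have $0\le W_t^i\le B^t$ and
\begin{equation}\label{eq:pool}
\sum_iW_{t+1}^if(x_{t+1}^i)=\sum_iW_t^i\rho_t^if(x_{t+1}^i).
\end{equation}
Taking expectations proves the first identity by induction.

\paragraph{Stability.} Add one trajectory to a sample, and let $D_t$ be the sum of the absolute changes in the old weights at time $t$. Averaging does not increase $\ell_1$ distances. The new trajectory shifts the average of a group of $N$ old ones by at most $B^{t+1}/(N+1)$. Hence $D_{t+1}\le BD_t+B^{t+1}$, and $D_t=O(1)$.

Consider a sum over $i$ of bounded functions of trajectory $i$ and $W_t^i$ that are Lipschitz in the weight. Such a sum changes by $O(1)$ when one trajectory is replaced, so its variance is $O(n)$.

\paragraph{Second moment.} We use induction on $t$, the case $t=0$ being trivial. Condition on all data up to the actions at time $t$. Let $k_i(x)\le B$ be the conditional density of $x_{t+1}^i$ with respect to $d_{t+1}$. For a state $x$, put
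$$p=d_{t+1}(\{x\}),\qquad\lambda=np,\qquad Y_i=W_t^i\rho_t^i-w_{t+1}(x).$$
A group of $N$ trajectories at $x$ contributes $f(x)(\sum Y_i)^2/N$ to $\sum_i(W_{t+1}^i-w_{t+1}^i)^2f(x_{t+1}^i)$, where the inner sum runs over the group. The conditional mean of the whole sum is therefore
\begin{equation}\label{eq:cond}
\int f(x)\Bigl[\sum_ik_iY_i^2I_i+p\sum_{i\ne l}k_ik_lY_iY_lI_{il}\Bigr]d_{t+1}(dx),
\end{equation}
where
$$I_i=\int_0^1\prod_{m\ne i}(1-spk_m)\,ds,\qquad I_{il}=\int_0^1(1-s)\prod_{m\ne i,l}(1-spk_m)\,ds.$$
These are the conditional means of $1/N$ given that $i$, or both $i$ and $l$, arrive at $x$.

Let $\bar k=n^{-1}\sum_m k_m(x)$. For almost every $x$, this is an average of bounded i.i.d. variables of mean one. The event $\bar k<1/2$ has exponentially small probability and the bracket in \eqref{eq:cond} is $O(n^2)$, so we may disregard this event.

Since $1-y^2\le(1-y)e^y\le1$ on $[0,1]$, each product above differs from $e^{-s\lambda\bar k}$ by at most $C(sp+ns^2p^2)e^{-s\lambda/2}$. The integral of this error is $O(1/(n(1+\lambda)))$. Using also $|\lambda g'(\lambda)|\le1$, we obtain
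$$I_i=g(\lambda)+O(|\bar k-1|+1/n),\qquad I_{il}=I+O\Bigl(\frac1{n(1+\lambda)}\Bigr),$$
where $I=O(1/(1+\lambda))$ does not depend on $i,l$.

The second term in the bracket of \eqref{eq:cond} is thus $O(1+(\sum_ik_iY_i)^2/n)$. The sum $\sum_ik_iY_i$ has mean zero by the first identity, and variance $O(n)$ by stability. So this term has mean $O(1)$.

In the first term, write $Y_i=\rho_t^i(W_t^i-w_t^i)+(w_t^i\rho_t^i-w_{t+1}(x))$. The action $a_t^i$ is independent of $W_t^i$ given $x_t^i$. Hence the cross product has mean zero by the first identity, and the induction hypothesis gives
$$\E\,\frac1n\sum_ik_iY_i^2=\E_\mu[\rho_t^2v_t+u_{t+1}^2\mid x_{t+1}=x]+O(n^{-1/2}).$$
All errors are uniform in $x$, which completes the induction.

\paragraph{The estimator.} By \eqref{eq:pool},
\begin{equation}\label{eq:mart}
n\bigl(\VP(\mu,Q)-V^\pi\bigr)=\sum_i\bigl(V^0(x_0^i)-V^\pi\bigr)+\sum_{t,i}W_t^i\rho_t^i\delta_t^i.
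\end{equation}
Reveal the initial states one at a time, and then the transitions in order of $t$ and then $i$. The right side is a martingale with bounded increments. Its predictable variation is
$$n\Var V^0(x_0)+\sum_{t,i}(W_t^i)^2\,\E_\mu[\rho_t^2\delta_t^2\mid x_t=x_t^i].$$
By the above, this has mean $n\sigma_n^2+O(\sqrt n)$ and variance $O(n)$. \qed

\subsection{Proof of Theorem \ref{thm:clt}}
The martingale \eqref{eq:mart} gives the limit law for $\VP(\mu,Q)$. It remains to replace $(\mu,Q)$ by the estimates. Constants in this proof may depend on the parameter dimensions.

Choose $\epsilon_n\to0$, with $\epsilon_n\ge n^{-1/4}+\sup|\Qhat(\cdot;\beta_n)-Q|$, such that $\|\hat\beta-\beta_n\|\le\epsilon_n$ with probability tending to one. For fixed $A$, let $\Theta_n$ be the set where $\|\phi-\phi_n\|\le A/\sqrt n$ and $\|\beta-\beta_n\|\le\epsilon_n$. At fixed parameters, the bias of $\VDR$ is
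$$\sum_t\E_\mu\bigl[\hat\rho_{0:t-1}(\hat\rho_t-\rho_t)(Q^t-\Qhat^t)(x_t,a_t)\bigr].$$
This is $O(A\epsilon_n/\sqrt n)$ on $\Theta_n$.

The summands of $\VDR(\phi,\beta)-\VDR(\mu,Q)$ are $O(\epsilon_n)$. They are Lipschitz in a parameter of fixed dimension, which ranges over a set of diameter $O(\epsilon_n)$. Dudley's entropy bound shows that the expected supremum of their centered average is $O(\epsilon_n/\sqrt n)$.

The event $(\hat\phi,\hat\beta)\in\Theta_n$ belongs to $\mathcal S$. Proposition \ref{prop:RB} and Jensen's inequality therefore give
$$\E\bigl[|\VP(\hat\mu,\Qhat)-\VP(\mu,Q)|\,;\,(\hat\phi,\hat\beta)\in\Theta_n\bigr]=o(n^{-1/2}).$$
Letting $A\to\infty$ proves the first claim.

Finally, $\What$, $\hat\rho$, $\hat\delta$ and $\Vhat^0$ are uniformly within $o_p(1)$ of their true counterparts. The sum of squared increments of \eqref{eq:mart} differs from its predictable variation by $O_p(\sqrt n)$. This proves the second claim. \qed

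\subsection{Proof of Theorem \ref{thm:main}: Upper Bound}\label{app:upper}
Let $M'\in\mathcal N_\eta(M)$ with $\eta$ small. Its trajectory density with respect to $M$ is $1+O(\eta)$, so it satisfies Assumption \ref{a:density} with constant $2B$. Conditional means of bounded functions change by $O(\eta)$, and each $\lambda_t(x)$ changes by a factor $1+O(\eta)$. Since $|\lambda g'(\lambda)|\le1$, each of $Q^t,w_t,v_t$ and $\sigma_n^2$ changes by $O(\eta)$.

Let $Q$ and $Q'$ be the value functions of $M$ and $M'$. Under $M'$, the difference $\VDR(\mu,Q)-\VDR(\mu,Q')$ is an average of centered i.i.d. terms of size $O(\eta)$. By Proposition \ref{prop:RB}, the difference of the pooled versions has $L^2$ norm $O(\eta/\sqrt n)$. Using the estimator $\VP(\mu,Q)$ and applying Proposition \ref{prop:moments} to $M'$, we get
$$\mathcal R_n(\eta)\le\sigma_n^2+C(\eta+n^{-1/2}).$$

\subsection{Two Lemmas for the Lower Bound}
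Set
$$\nu=\frac1{\log\log n},\quad K=\nu^{-1/4},\quad\Delta=\lceil\sqrt\nu\log n\rceil,\quad c=\Bigl(\frac\nu{100}\Bigr)^{\Delta},\quad\varepsilon=n^{-1/(8T)},\quad\kappa_t=(c\varepsilon)^t.$$
These choices give
\begin{equation}\label{eq:param}
K\to\infty,\qquad\nu K\to0,\qquad 1/c=n^{o(1)},\qquad n(2K)^\Delta/\Delta!\to0 .
\end{equation}

\begin{lemma}\label{lem:m}
Let $\zeta$ be uniform on $[-\nu,\nu]$. For large $n$ and each $\lambda\in(0,K]$, there is a measurable function $m_\lambda$ with $|m_\lambda|\le1$ and
\begin{equation}\label{eq:m}
\E[m_\lambda(\zeta)(1+\zeta)^Ne^{-\lambda\zeta}]=\frac cN\,\E[(1+\zeta)^Ne^{-\lambda\zeta}],\qquad1\le N\le\Delta .
\end{equation}
Moreover, $c^{-1}\E[(1+\zeta)m_\lambda(\zeta)]=g(\lambda)+o(1)$, uniformly in $\lambda$.
\end{lemma}
\begin{proof}
Let $p(y)=\sum_{N=1}^\Delta p_Ny^N$, and expand $p(1+\zeta)$ in Legendre polynomials of $\zeta/\nu$. The $k$th coefficient is at most $(2k+1)\E|p(1+\zeta)|$ in absolute value. The absolute coefficients of the $k$th Legendre polynomial sum to at most $3^k$. Substituting $\zeta=y-1$ gives
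$$\sum_N|p_N|\le(\Delta+1)^2(6/\nu)^\Delta\,\E|p(1+\zeta)|.$$
Since $\lambda\nu\le1$, the linear functional $p(1+\zeta)\mapsto\sum_Np_N\E[(1+\zeta)^Ne^{-\lambda\zeta}]/N$ has norm at most $e(\Delta+1)^2(12/\nu)^\Delta$ on this subspace of $L^1$. By the Hahn--Banach theorem, it is represented by a function $\psi$ bounded by the same number. Then $m_\lambda=c\psi e^{\lambda\zeta}$ satisfies \eqref{eq:m}, and $|m_\lambda|\le e^2(\Delta+1)^2(0.12)^\Delta\le1$.

For the last claim, write
$$1+\zeta=\sum_{N\ge1}e^{-\lambda(1+\zeta)}\frac{\lambda^{N-1}(1+\zeta)^N}{(N-1)!}.$$
The terms with $N>\Delta$ sum to at most $2(2K)^\Delta/\Delta!=o(c)$. Applying \eqref{eq:m} to the others gives
$$c^{-1}\E[(1+\zeta)m_\lambda(\zeta)]=\E\,\frac{1-e^{-\lambda(1+\zeta)}}\lambda+o(1)=g(\lambda)+o(1).\qedhere$$
\end{proof}

\begin{lemma}\label{lem:Z}
Let $(f_e)_{e\in E}$ be finitely many complex functions of independent random signs. Suppose that each uses at most two signs, that each sign is used by at most $D\ge1$ of them, and that $|f_e|\le\tau=1/(16D)$. Put $Z_E=\E\prod_{e\in E}(1+f_e)$. Then $Z_E\ne0$, and $|Z_E/Z_{E\setminus\{e\}}-1|\le4\tau$ for each $e\in E$.
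\end{lemma}
\begin{proof}
We use induction on $|E|$, with the additional claim that
\begin{equation}\label{eq:ind}
\Bigl|\E\Bigl[\psi\prod_{e\in E}(1+f_e)\Bigr]\Bigr|\le2^k\|\psi\|_\infty|Z_E|
\end{equation}
for every function $\psi$ of $k$ signs. The empty case is clear. Applying \eqref{eq:ind} to $E\setminus\{e\}$ with $\psi=f_e$ gives the ratio bound and $Z_E\ne0$.

Let $E'$ index the factors that use none of the $k$ signs of $\psi$, so that $|E\setminus E'|\le kD$. If $E'=E$, then \eqref{eq:ind} follows from independence. Otherwise, expand the product over $E\setminus E'$ and average over those $k$ signs. A term containing $m$ of the $f_e$ becomes a function of at most $m$ signs, bounded by $\|\psi\|_\infty\tau^m$. By induction, the left side of \eqref{eq:ind} is at most $\|\psi\|_\infty(1+2\tau)^{kD}|Z_{E'}|$.

The ratio bounds give $|Z_E|\ge(1-4\tau)^{kD}|Z_{E'}|$. Since $(1+2\tau)^D/(1-4\tau)^D\le\frac43e^{1/8}<2$, the claim follows.
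\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: Lower Bound}
We prove that $\liminf(\mathcal R_n(C\nu)-\sigma_n^2)\ge0$. Together with the upper bound and monotonicity in $\eta$, this gives both assertions.

The sequence $\sigma_n^2$ is bounded. By passing to subsequences, we may assume that $\sigma_n^2\to\sigma^2$, and only $\sigma^2>0$ needs proof. Let $\theta=h/\sqrt n$ for a fixed real $h$. Error terms below may depend on $h$. Note that $|\theta|/\kappa_T\le n^{-3/8+o(1)}$.

\paragraph{Step 1: The random environments.}
For $1\le t<T$, call $x$ \textit{heavy} at time $t$ if $\lambda_t(x)>K$. Up to a null set, partition the other states into finitely many \textit{cells} of positive mass, each of which is a single atom or has mass at most $e^{-n}$. These cells form \textit{layer} $t$. For a cell $j$ in this layer, put $p_j=d_t(j)$ and $\lambda_j=np_j\le K$. Summing over all layers, $\sum_jp_j^2\le TK/n$.

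Give the cells independent hidden variables $\xi_j=(\zeta_j,\alpha_j,\omega_j)$. Here $\zeta_j$ is uniform on $[-\nu,\nu]$. Given $\zeta_j$, the signs $(\alpha_j,\omega_j)\in\{\pm1\}^2$ have probabilities $(1+m_{\lambda_j}(\zeta_j)\alpha_j\omega_j)/4$. In particular, each sign is uniform given $\zeta_j$. Let $G$ be the law of $\xi=(\xi_j)_j$.

Along a trajectory, $\zeta_t,\alpha_t,\omega_t$ denote the variables of the cell containing $x_t$. They are zero if there is no such cell, in particular at heavy states and at $t=0,T$. Define
\begin{gather*}
e_t=\varepsilon(\kappa_tu_{t+1}+\rho_t\omega_t),\qquad s_t=\rho_t\delta_t(w_t+\omega_t/\kappa_t),\\
L_{-1}=1+\theta(V^0(x_0)-V^\pi),\qquad L_t=(1+\zeta_{t+1})(1+\alpha_{t+1}e_t+\theta s_t)\quad(0\le t<T).
\end{gather*}
Put $L_{<t}=\prod_{-1\le s<t}L_s$ and $L=L_{<T}$. Here and below, $\E_\mu$, $\E_\pi$, $w$, $u$, $\delta$ and $V$ refer to the base environment $M$.

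Let $M_{\xi,\theta}$ have initial law $L_{-1}d_0$ and kernels $L_tP_t/z_t$, where $z_t(x,a)=\int L_t\,dP_t(\cdot|x,a)$. For large $n$, every factor is within $2\nu$ of one. Thus $M_{\xi,\theta}\in\mathcal N_{C\nu}(M)$, with $C$ independent of $h$. Its trajectory density with respect to $M$ is $L^*=L/\prod_tz_t$.

The normalizers are close to one. To see this, write
\begin{equation}\label{eq:J}
L_t=1+\theta s_t+J_t,\qquad J_t=\zeta_{t+1}(1+\theta s_t)+(1+\zeta_{t+1})\alpha_{t+1}e_t .
\end{equation}
Let $\psi$ be a bounded function of the transition. Given the hidden variables up to layer $t$, the integral $\int\psi J_t\,dP_t(\cdot|x,a)$ is a sum of independent centered terms. There is one term for each cell $j$ of layer $t+1$, and it has size $O(\nu p_j)$ by Assumption \ref{a:density}. Hence, uniformly in $(x,a)$,
\begin{equation}\label{eq:small}
\E_G\Bigl(\int\psi J_t\,dP_t(\cdot|x,a)\Bigr)^2=O(\nu^2K/n)=o(1/n).
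\end{equation}
Take $\psi=1$, and recall that $s_t$ has conditional mean zero. With $\Lambda=\E_\mu L$, we obtain
\begin{equation}\label{eq:close}
\E_G\E_\mu(L-L^*)^2=o(1/n),\qquad\E_G(\Lambda-1)^2=o(1/n).
\end{equation}

\paragraph{Step 2: The policy value.}
On a cell $j$ of layer $t$, set $\tilde g_t=c^{-1}\E[(1+\zeta_j)m_{\lambda_j}(\zeta_j)]$. Elsewhere set $\tilde g_t=0$. By Lemma \ref{lem:m} and $g(\lambda)\le1/\lambda$, we have $\tilde g_t-g(\lambda_t)\to0$ uniformly, outside a null set, for $1\le t<T$.

For a fixed trajectory, let $\mathfrak a_t=\E_GL_{<t}$ and $\mathfrak b_t=\E_G[\omega_tL_{<t}]/\kappa_t$. Then $\mathfrak a_0=L_{-1}$ and $\mathfrak b_0=0$. Integrating over layer $t+1$ and using $\kappa_{t+1}=c\varepsilon\kappa_t$ gives the exact recursions
\begin{equation}\label{eq:ab}
\mathfrak a_{t+1}=\mathfrak a_t+\theta\rho_t\delta_t(w_t\mathfrak a_t+\mathfrak b_t),\qquad
\mathfrak b_{t+1}=\tilde g_{t+1}(u_{t+1}\mathfrak a_t+\rho_t\mathfrak b_t).
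\end{equation}
All coefficients are bounded. So $\mathfrak a_t=1+O(|\theta|)$ and $\mathfrak b_t=b_t+O(|\theta|)$, where $b_0=0$ and $b_{t+1}=\tilde g_{t+1}(u_{t+1}+\rho_tb_t)$. The Markov property and induction give
\begin{equation}\label{eq:center}
\E_\mu[u_{t+1}+\rho_tb_t\mid x_{t+1}]=0 .
\end{equation}

Let $\tilde v_t=\E_\mu[\rho_{0:t-1}b_t\mid x_t]$. The Markov property also gives
$$\tilde v_{t+1}=\tilde g_{t+1}\E_\mu[w_t\rho_tu_{t+1}+\rho_t^2\tilde v_t\mid x_{t+1}]=\tilde g_{t+1}\E_\mu[u_{t+1}^2+\rho_t^2\tilde v_t\mid x_{t+1}].$$
Comparing with \eqref{eq:v}, we see that $\tilde v_t-v_t\to0$ uniformly for $t<T$.

Under $\pi$, the mean of $R$ given the history through $x_{t+1}$ is $\sum_{s<t}r_s+Q^t(x_t,a_t)+\delta_t$. Therefore \eqref{eq:ab} yields
\begin{align*}
\E_G\E_\pi[RL]=\E_\pi[R\,\mathfrak a_T]
&=V^\pi+\theta\Bigl(\Var V^0(x_0)+\sum_t\E_\pi[\rho_t\delta_t^2(w_t+b_t)]\Bigr)+O(\theta^2)\\
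&=V^\pi+\theta\Bigl(\Var V^0(x_0)+\sum_t\E_\mu[(w_t^2+\tilde v_t)\rho_t^2\delta_t^2]\Bigr)+O(\theta^2).
\end{align*}

Changing $\xi_j$ changes $L$ by $O(\nu)$, and only on trajectories that visit $j$. So $\Var_G\E_\pi[RL]=O(\nu^2K/n)$. By \eqref{eq:close}, we may replace $L$ by $L^*$. We conclude that, under $G$,
\begin{equation}\label{eq:value}
V^\pi(M_{\xi,\theta})=V^\pi+\theta\sigma^2+o_p(n^{-1/2}).
\end{equation}

\paragraph{Step 3: Removing the normalizers.}
Consider three joint laws of $\xi$ and the $n$ trajectories.
\begin{itemize}
\item Under $\PP^1_\theta$, $\xi\sim G$ and the trajectories are conditionally i.i.d. with density $L^*$.
\item Under $\PP^2_\theta$, $\xi\sim G$ and they are conditionally i.i.d. with density $L/\Lambda$.
\item The law $\PP^3_\theta$ has density $e^{-\sum_j\lambda_j\zeta_j}\prod_iL^i/\E_GA_\theta$ with respect to the product of $G$ and the base law of the sample. Here $A_\theta=\Lambda^ne^{-\sum_j\lambda_j\zeta_j}$.
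\end{itemize}
By \eqref{eq:close}, the squared Hellinger distance between $L^*$ and $L/\Lambda$ has $G$-mean $o(1/n)$. So the total variation distance between $\PP^1_\theta$ and $\PP^2_\theta$ tends to zero.

Also $d\PP_\theta^3/d\PP_\theta^2=A_\theta/\E_GA_\theta$. We claim that
\begin{equation}\label{eq:A}
A_\theta\to1\quad\text{in }L^2(G).
\end{equation}
This implies that all three laws are within $o(1)$ in total variation.

To prove the claim, put $\Gamma=n(\Lambda-1)-\sum_j\lambda_j\zeta_j$. Since $\Lambda-1=\sum_{t\ge0}\E_\mu[L_{<t}J_t]$, we have $\Gamma=\sum_t\Gamma_t$, where
\begin{gather*}
\Gamma_t=\sum_{j\text{ in layer }t+1}\lambda_j\bigl[\zeta_jX_j+(1+\zeta_j)\alpha_jY_j\bigr],\\
X_j=\E_\mu[L_{<t}(1+\theta s_t)\mid x_{t+1}\in j]-1,\qquad Y_j=\E_\mu[L_{<t}e_t\mid x_{t+1}\in j].
\end{gather*}
The variables $X_j,Y_j$ depend only on layers up to $t$. By \eqref{eq:ab} and \eqref{eq:center}, $\E_GX_j=O(|\theta|)$ and $\E_GY_j=O(\varepsilon|\theta|)$.

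By Assumption \ref{a:density}, the probability of having visited an earlier cell $k$, given $x_{t+1}\in j$, is at most $Bp_k$. So changing $\xi_k$ changes $X_j$ and $Y_j$ by $O(\nu p_k)$. By bounded differences, $\Xi_j=\nu|X_j|+2|Y_j|$ satisfies
$$\E_G\exp\bigl(n\Xi_j^2/(C\nu^2K)\bigr)\le2 .$$

Given the earlier layers, the summands of $\Gamma_t$ are independent, centered and bounded by $\lambda_j\Xi_j$. We have $\lambda_j^2\le Knp_j$, and the $p_j$ in one layer sum to at most one. For fixed real $y$ and large $n$, Hoeffding's lemma and Jensen's inequality give
$$\E_Ge^{y\Gamma_t}\le\E_G\exp\Bigl(\frac{y^2Kn}2\sum_jp_j\Xi_j^2\Bigr)\le2^{Cy^2\nu^2K^2}\longrightarrow1 .$$
Taking $y=\pm1$ shows that $\Gamma\to0$ in probability. H\"older's inequality shows that $\E_Ge^{4\Gamma}$ is bounded. Finally, $A_\theta\le e^\Gamma$ and $\log A_\theta=\Gamma+O(n(\Lambda-1)^2)$. With \eqref{eq:close}, this proves \eqref{eq:A}.

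\paragraph{Step 4: The likelihood ratio.}
Let $N_j$ be the number of visits to cell $j$. Call a sample of any size \textit{sparse} if $N_j\le\Delta$ for every cell, and $N_j\le1$ for every cell that is not a single atom. Since $L/\Lambda\le2$, a union bound shows that sparsity fails under $\PP^2_\theta$ with probability at most
$$2nT(2K)^\Delta/\Delta!+4Tn^2e^{-n}=o(1).$$

Let $q_\theta$ be the density of the sample under $\PP^3_\theta$. Apart from the prior, $\zeta_j$ enters the joint density only through $(1+\zeta_j)^{N_j}e^{-\lambda_j\zeta_j}$. Integrate it out using \eqref{eq:m}. On sparse samples we obtain
\begin{equation}\label{eq:LR}
\frac{q_\theta}{q_0}=\frac{\E_GA_0}{\E_GA_\theta}\,e^F,\qquad F=\sum_i\log L_{-1}^i+\log\frac{Z(\theta/\kappa_T,\varepsilon)}{Z(0,\varepsilon)} .
\end{equation}
Here, with the expectation taken over \textit{independent uniform} signs,
\begin{align*}
Z(y,z)&=\E\prod_{j:N_j\ge1}\Bigl(1+\frac{c\,\alpha_j\omega_j}{N_j}\Bigr)\prod_{i,t}(1+f^i_t),\\
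f_t&=z\alpha_{t+1}\bigl((cz)^tu_{t+1}+\rho_t\omega_t\bigr)+y\rho_t\delta_t\bigl((cz)^Tw_t+(cz)^{T-t}\omega_t\bigr).
\end{align*}
These formulas define $F$ on sparse samples of any size, with all parameters kept fixed.

Define $\Wt_t^i$ by the pooling recursion with the true $\rho$, except that it is reset to $w_t(x)$ at each heavy state $x$. Put
$$U'=\sum_{i,t}\Wt_t^i\rho_t^i\delta_t^i,\qquad U=\sum_i(V^0(x_0^i)-V^\pi)+U'.$$
We claim that, as a power series in $z$,
\begin{equation}\label{eq:score}
\partial_y\log Z(0,z)=(cz)^TU'+\text{terms of degree greater than }T .
\end{equation}

Note that $Z(0,0)=1$. Let $\Pi$ be the product of all factors at $y=0$ other than $1+f_t^i$. Its mean is $1$ at $z=0$. To prove \eqref{eq:score}, it therefore suffices to show that
\begin{equation}\label{eq:path}
\E[\omega_t^i\Pi]=(cz)^t(\Wt_t^i-w_t^i)+\text{terms of degree greater than }t .
\end{equation}
If $x_t^i$ lies in no cell, then $\omega_t^i=0$ and $\Wt_t^i=w_t^i$. Suppose it lies in cell $j$.

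Expand the transition factors of $\Pi$. A transition into layer $s$ contributes either $1$, a \textit{link} $z\rho_{s-1}\omega_{s-1}\alpha_s$, or a \textit{source} $z^sc^{s-1}u_s\alpha_s$. In a given term, consider the cells connected to $j$ by links. Flipping both signs in all these cells preserves every cell factor and every link, but changes the sign of $\omega_j$. So the term has mean zero unless these cells contain a source.

A source in layer $s$ needs at least $|t-s|$ links to reach $j$. The degree of a nonzero term is thus at least $s+|t-s|\ge t$. Equality requires that the term consist of one source in a layer $s\le t$, followed by a forward chain of $t-s$ links ending at $j$. Each of the $t-s+1$ cells $k$ on this chain contributes $c/N_k$. The mean of the term is
$$(cz)^t\,u_s\prod_{\text{links}}\rho\prod_{\text{cells }k}\frac1{N_k}.$$
On a sparse sample, all visitors to a cell have the same state, so
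$$\Wt_t^i-w_t^i=\frac1{N_j}\sum_{l:\,x_t^l\in j}\bigl[u_t^l+\rho_{t-1}^l(\Wt_{t-1}^l-w_{t-1}^l)\bigr].$$
Unrolling this recursion gives exactly the sum over those chains. The omitted transition leaves layer $t$ and belongs to none of them. This proves \eqref{eq:path} and \eqref{eq:score}.

We next control the higher-order terms. Let $r=1/(C\Delta)$ with $C$ large. For complex $|y|,|z|\le r$, Lemma \ref{lem:Z} applies to $Z$ with $D=\Delta+1$. So $\log Z$ has an analytic branch there that vanishes at the origin.

Add one trajectory so that the sample stays sparse, and let $\nabla$ denote the resulting change. This removes or inserts at most $3T$ factors. By Lemma \ref{lem:Z}, $|\nabla\log Z|\le C$ on the whole polydisc. Cauchy's estimates bound its coefficient of $y^mz^k$ by $Cr^{-m-k}$. Together with \eqref{eq:score}, at $y=\theta/\kappa_T$ and $z=\varepsilon$ this gives
$$\Bigl|\nabla\Bigl(\log\frac{Z(y,\varepsilon)}{Z(0,\varepsilon)}-\theta U'\Bigr)\Bigr|\le C\,\frac{|y|}r\Bigl(\frac\varepsilon r\Bigr)^{T+1}+C\,\frac{|y|^2}{r^2}\le n^{o(1)}\Bigl(\frac\varepsilon{\sqrt n}+n^{-3/4}\Bigr).$$
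Since $\log L_{-1}=\theta(V^0-V^\pi)+O(1/n)$, we conclude that
\begin{equation}\label{eq:lip}
|\nabla(F-\theta U)|=o(n^{-1/2})\quad\text{uniformly over sparse samples.}
\end{equation}

\paragraph{Step 5: The score is asymptotically normal.}
We work under $\PP_0^1$, and write $M'=M_{\xi,0}$. The mean of $\delta_t$ given $(x_t,a_t)$ under $M'$ is $\bar\delta_t=z_t^{-1}\int\delta_tJ_t\,dP_t$. By \eqref{eq:small} and $L^*\le2$, replacing every $\delta_t$ in $U$ by $\delta_t-\bar\delta_t$ changes $U$ by $o(\sqrt n)$ in $L^1$.

After this replacement, $U$ is a martingale given $\xi$, with bounded increments. Its predictable variation is
\begin{equation}\label{eq:qv}
n\Var V^0(x_0)+\sum_{t,i}(\Wt_t^i)^2\,\E_\mu[\rho_t^2\delta_t^2\mid x_t=x_t^i]+O(n\nu).
\end{equation}
We may replace $\Wt$ by $W$ here. Indeed,
$$\sum_i|\Wt_t^i-W_t^i|\le B\sum_i|\Wt_{t-1}^i-W_{t-1}^i|+\sum_{i:\,x_t^i\text{ heavy}}|W_t^i-w_t^i|.$$
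On heavy states $v_t=O(1/K)$. Apply Proposition \ref{prop:moments} to $M'$, together with the continuity shown in Section \ref{app:upper}. The last sum then has mean $o(n)$, uniformly in $\xi$. By induction, so does the left side.

The same two results show that \eqref{eq:qv} equals $n\sigma^2+o_p(n)$. Thus $U/\sqrt n\to N(0,\sigma^2)$ in law under $\PP_0^1$. By Step 3, this also holds under $\PP_0^2$ and $\PP_0^3$.

\paragraph{Step 6: Local asymptotic normality.}
Two sparse samples of size $n$ that differ in $m$ trajectories are joined by $m$ deletions and $m$ insertions, passing only through sparse samples. By \eqref{eq:lip}, $F-\theta U$ is therefore $o(n^{-1/2})$-Lipschitz on sparse samples for the Hamming distance. Extend it to a function $H$ on all samples of size $n$ with the same Lipschitz constant. The usual infimum formula gives such an extension, and it is universally measurable.

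Put $\bar F=\theta U+H$. The stability argument of Section \ref{app:moments} applies unchanged to $\Wt$. So $U$ is $O(1)$-Lipschitz, and $\bar F$ is $O(n^{-1/2})$-Lipschitz.

Under $\PP_0^2$, every $a$-Lipschitz function $\Psi$ of the sample satisfies
\begin{equation}\label{eq:subg}
\E e^{s(\Psi-\E\Psi)}\le e^{Cs^2na^2}\qquad(s\in\mathbb R).
\end{equation}
To see this, first apply bounded differences given $\xi$. Next, changing $\xi_j$ moves the law $L/\Lambda$ by $O(\nu p_j)$ in total variation, and so moves $\E[\Psi|\xi]$ by $O(an\nu p_j)$. The squares of these changes sum to $O(na^2\nu^2K)$. Applying bounded differences to $\xi$ gives \eqref{eq:subg}.

Let $\gamma_n$ be the mean of $\bar F$ under $\PP_0^2$. By \eqref{eq:subg}, $H-\E H=o_p(1)$. By \eqref{eq:subg} and Step 5, $\E U/\sqrt n\to0$. Hence
$$\bar F-\gamma_n=hU/\sqrt n+o_p(1)$$
under $\PP_0^2$, and therefore under $\PP_0^3$.

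By \eqref{eq:A}, \eqref{eq:subg} and the Cauchy--Schwarz inequality, $e^{\bar F-\gamma_n}$ is bounded in $L^2(\PP_0^3)$. Its mean over sparse samples thus tends to $e^{h^2\sigma^2/2}$. On the other hand, \eqref{eq:LR} gives
$$\E_{\PP_0^3}[e^{\bar F};\text{ sparse}]=(1+o(1))\,\PP_\theta^3(\text{sparse})\to1.$$
So $\gamma_n\to-h^2\sigma^2/2$. We have proved that, for every $h$, under $\PP_0^3$,
\begin{equation}\label{eq:LAN}
\log\frac{q_{h/\sqrt n}}{q_0}=h\frac U{\sqrt n}-\frac{h^2\sigma^2}2+o_p(1),\qquad\frac U{\sqrt n}\xrightarrow{d}N(0,\sigma^2).
\end{equation}

\paragraph{Step 7: Conclusion.}
We apply the local asymptotic minimax theorem \citep[Theorem 3.11.5]{vdv}. Under \eqref{eq:LAN}, it states that for any estimators $\Vhat_n$ and the loss $\ell_b(x)=\min(x^2,b)$,
$$\sup_{I\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{h\in I}\ \E_{\PP^3_{h/\sqrt n}}\ell_b\bigl(\sqrt n(\Vhat_n-V^\pi)-h\sigma^2\bigr)\ge\E\,\ell_b\bigl(N(0,\sigma^2)\bigr).$$
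The variance on the right is the squared derivative $\sigma^4$ of the target divided by the information $\sigma^2$.

The loss is bounded and Lipschitz. Step 3 therefore lets us replace $\PP^3$ by $\PP^1$, and \eqref{eq:value} lets us replace the argument of the loss by $\sqrt n(\Vhat_n-V^\pi(M_{\xi,\theta}))$. The resulting expectation is an average of risks over environments in $\mathcal N_{C\nu}(M)$. It is at most $n$ times the largest mean squared error in that neighborhood. Letting $b\to\infty$ gives $\liminf\mathcal R_n(C\nu)\ge\sigma^2$. \qed

\subsection{Proof of Corollary \ref{cor:dr}}
The functions $\bar v_t$ satisfy \eqref{eq:v} with $g$ replaced by one. Hence $\sigma_{\mathrm{NM}}^2-\sigma_n^2=\sum_t\E_\mu[(\bar v_t-v_t)\rho_t^2\delta_t^2]$, and
$$\bar v_{t+1}-v_{t+1}=(1-g(\lambda_{t+1}))\,\bar v_{t+1}+g(\lambda_{t+1})\,\E_\mu[\rho_t^2(\bar v_t-v_t)\mid x_{t+1}].$$
Both inequalities follow by induction from $\bar v_0=v_0=0$. The remaining claims hold because $1-g(\lambda)$ is comparable to $\min(1,\lambda)$. \qed

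\subsection{Proof of Corollary \ref{cor:horizon}}
For the upper bound, use $\VP(\mu,0)$. By \eqref{eq:pool},
$$n(\VP(\mu,0)-V^\pi)=\sum_i(V^0(x_0^i)-V^\pi)+\sum_{t,i}W_t^i\bigl[\rho_t^i(r_t^i+V^{t+1}(x_{t+1}^i))-V^t(x_t^i)\bigr].$$
This is a martingale. By Proposition \ref{prop:moments}, $n$ times the mean squared error is at most $C_BT^2\sum_t\E_\mu[w_t^2+v_t]+o(1)$, uniformly on $\mathcal C_n$.

Assumption \ref{a:density} gives $w_t\le B$. Since $g$ is decreasing and $\E_\mu u_{t+1}^2\le B^2(1+\chi^2)$, we have $\E_\mu v_{t+1}\le q(B^2+\E_\mu v_t)$. So $\E_\mu v_t\le B^2t\max(1,q)^t$, which proves the upper bound.

For the lower bound, take the environment of Section \ref{sec:example} with some $\lambda'>\lambda$. For small $\eta$, its neighborhood $\mathcal N_\eta$ lies in $\mathcal C_n$. By Theorem \ref{thm:main}, $\mathcal R(\lambda,T)$ is at least the limit \eqref{eq:example} at $\lambda'$. This limit is at least one, and at least $[(1+\chi^2)g(\lambda')]^{T-1}$. Let $\lambda'\downarrow\lambda$. \qed

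\section{Limitations}
The horizon is fixed as $n\to\infty$, and the lower bound comes with no useful rate of convergence. Assumption \ref{a:density} excludes nearly deterministic dynamics on large state spaces. The neighborhoods contain rough and time-dependent perturbations, so prior knowledge of smoothness or time homogeneity may lower the risk. Theorem \ref{thm:clt} requires an asymptotically correct value function model. Under a misspecified one, Proposition \ref{prop:RB} still gives dominance over the standard DR estimator, but we do not claim optimality.

\end{document}
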